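# Optimal Relative Deviation Bounds for Every Loss of a Linear Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how far relative deviation bounds can be improved for norm-bounded linear and kernel predictors. For every margin loss, normalizing function, sample size and confidence level, the worst-case deviation is an explicit supremum over pairs of margin values. The lower bound comes from a two-level construction. The matching upper bound follows from a new contraction inequality, in which the squared Lipschitz constant is replaced by a logarithmic mean of local weights. As consequences, we reduce the three logarithmic factors in the known bounds for smooth losses to one, which is necessary. We also obtain optimal bounds for unbounded smooth losses with a finite moment, with no logarithm of the sample size.

## 1. Introduction

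A relative deviation bound measures the gap between expected and empirical loss against the size of the loss, or of one of its moments (Vapnik, 1998; Anthony and Shawe-Taylor, 1993; Cortes, Greenberg and Mohri, 2019). Such a bound is strongest for the predictors of most interest, those with a small loss. Cortes, Mohri and Suresh (2020), cited below as CMS, proved scale-sensitive bounds of this kind. For linear and kernel predictors, their bounds do not depend on the dimension.

The bounds of CMS involve two choices. The first is the *loss* $\phi$, which may be any surrogate between the zero-one loss and the margin loss, or an unbounded loss. The second is the *normalizer* $V$, whose mean appears in the denominator. They use $V=\phi$ and $V=\phi^\alpha$. Their results do not say how the best possible bound depends on these choices, or which logarithmic factors are needed.

This paper answers both questions for linear predictors. Let weights and inputs have norm at most one, and consider the predictors whose expected and empirical means of $V$ sum to at most $r$. With $m$ examples and confidence $1-\delta$, their worst-case deviation is of order
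$$
\sup_{a,b}\ |\phi(a)-\phi(b)|\,\min\left\{p,\ \sqrt{\frac pm\left(\frac{\log(eq/p)}{(a-b)^2}+\log\frac1\delta\right)}\right\},
\qquad p=\frac r{r+V(a)}\le q=\frac r{r+V(b)}.
$$
No continuity, monotonicity or convexity is assumed. The upper bound always holds. The lower bound matches it when $V$ vanishes somewhere and both functions are constant on each side of $[-\frac14,\frac14]$. This covers every surrogate of CMS with margin $\rho\le\frac14$. Without the second condition, the bounds match up to a factor of four in the norm of the predictor.

Section 2 proves a decomposition theorem for random vectors. Section 3 derives the contraction inequality and the upper bound from it, and Section 4 gives the lower bound. Section 5 treats unbounded losses, and Section 6 evaluates the formula for standard losses.

### 1.1 Previous work and our contributions

**Contraction inequalities.** The inequality of Ledoux and Talagrand (1991) charges every example the global Lipschitz constant of the loss. It therefore gains nothing when most examples lie where the loss is flat. *Our contribution:* we prove a contraction inequality whose weights depend on the predictor. We also show that its hypothesis is necessary, up to constants.

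**Smooth losses.** The bounds of Srebro, Sridharan and Tewari (2010), and the bound of CMS on their peeling-based Rademacher complexity, contain a factor $\log^3m$. They apply to general hypothesis sets. For linear predictors, one logarithm is known to suffice for $\phi(t)=t^2$ (Rudelson, 1999; Oliveira, 2010) and for higher powers (Guédon and Rudelson, 2007). Zhou, Dai, Koehler and Srebro (2023) obtain sharp bounds for general losses with a Lipschitz square root, assuming Gaussian inputs. *Our contribution:* we obtain one logarithm for all such losses and all distributions on the unit ball. To our knowledge, this case of the formula is already new.

**Margin bounds and lower bounds.** For the zero-one loss against the margin loss, Larsen and Schalburg (2025) proved an upper bound that matches the lower bound of Grønlund, Kamma and Larsen (2020). *Our contribution:* we give matching bounds for every loss and normalizer. As in the latter work, our lower bound spends the norm of the predictor on points that the sample under-represents. The upper bound shows that two margin levels suffice for this purpose, however many scales the loss has.

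**Unbounded losses.** Under a moment of order $\alpha\in(1,2]$, the bounds of Cortes, Greenberg and Mohri (2019) and of CMS multiply a complexity term by the slow rate $m^{-(1-1/\alpha)}$ and by a logarithmic factor. *Our contribution:* for smooth losses of linear predictors, the complexity enters only at the rate $m^{-1/2}$, without a logarithm.

**Proof techniques.** Chaining with relative entropy or mutual information is due to Audibert and Bousquet (2007) and Asadi, Abbe and Verdú (2018). Lemma 1 below is a form of the optimality condition of rate-distortion theory (Berger, 1971; Rose, 1994). Decompositions of a measure into concentrated pieces at a small entropy cost appear in Austin (2018), Eldan (2020), and El Alaoui and Montanari (2022). Adapting the metric to the posterior covariance is an idea from stochastic localization (Eldan, 2013). Sharing a norm budget between scales is the theme of the ellipsoid theorem (Talagrand, 2014). *Our contribution:* a single filtration for which both the information and the exponential moments in every direction are summable over scales.

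## 2. Localization

Let $\mathcal B$ be the unit ball of a separable, infinite-dimensional Hilbert space. Each example $z$ has a feature vector $x\in\mathcal B$, and a predictor $w\in\mathcal B$ assigns it the value $\langle w,x\rangle\in[-1,1]$. In classification we absorb the label into $x$, so that this value is the margin. For a distribution $\mathcal D$, a sample $S\sim\mathcal D^m$ and a function $\phi$, write
$$
R_\phi(w)=\mathbb E\,\phi(\langle w,x\rangle),\qquad \widehat R_\phi(w)=\frac1m\sum_{i=1}^m\phi(\langle w,x_i\rangle).
$$
We use the same notation when $\phi$ also depends on $z$. Functions and suprema are assumed measurable. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, while constants with a subscript are fixed. We write $I$ for mutual information and set $\chi(u)=e^u-1$.

A random vector $Y$ is *subgaussian* if $\mathbb Ee^{\langle u,Y-\mathbb EY\rangle}\le e^{\|u\|^2/2}$ for all $u$. Its covariance is then at most the identity. The first lemma makes a vector subgaussian by conditioning, and pays for the information with the variance removed.

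**Lemma 1.** *Let $W$ be a finitely supported random vector in $\mathbb R^n$. There is a finitely valued random variable $J$ such that $W$ is subgaussian conditionally on each value of $J$, and*
$$
I(W;J)\le\tfrac12\operatorname{tr}\big(\operatorname{Cov}W-\mathbb E\operatorname{Cov}(W\mid J)\big).
$$

The second lemma bounds an exponential moment by a quadratic form.

**Lemma 2.** *There is a constant $C_0$ such that every centered subgaussian vector $Y$ with covariance $X$ satisfies*
$$
\mathbb E\,\chi\big(\langle x,Y\rangle^2/C_0\big)\le\langle x,X^{1/2}x\rangle\qquad\text{for all }\|x\|\le1.
$$

Together they give our main tool.

**Theorem 3.** *There is a constant $C_1$ with the following property. Let $W$ be finitely supported in the unit ball of $\mathbb R^n$. On an extension of the probability space there are finite $\sigma$-fields $\mathcal F_0\subset\mathcal F_1\subset\cdots$, with $\mathcal F_0$ trivial, such that*
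$$
\sum_{k\ge0}2^{-k}I(W;\mathcal F_k)\le2. \tag{1}
$$
*Moreover, writing $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, almost surely and for all $\|x\|\le1$,*
$$
\sum_{k\ge0}\mathbb E_k\,\chi\big(2^k\langle x,W-\mathbb E_kW\rangle^2/C_1\big)\le1. \tag{2}
$$

The three proofs are in Appendix A. Applying Lemma 1 at successive scales gives (1) and bounds each term of (2) separately. To bound the sum, we stretch the space after each step in the directions where variance remains. A concave potential shows that the stretching does not increase the bound on the information.

## 3. Relative deviation bounds – Upper bounds

The logarithmic mean of $u,v>0$ is
$$
\Lambda(u,v)=\int_0^1u^\theta v^{1-\theta}\,d\theta=\frac{u-v}{\log u-\log v},
$$
with $\Lambda(u,u)=u$. It is homogeneous, increasing in each argument, and at most $\max(u,v)$. The inequalities $\frac1{1+j}\le\frac{1-e^{-j}}j\le\frac2{1+j}$, valid for $j>0$, give
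$$
\frac u{\log(eu/v)}\le\Lambda(u,v)\le\frac{2u}{\log(eu/v)}\qquad(u\ge v). \tag{3}
$$

Let $K>0$. Call a pair of functions $\phi\colon[-1,1]\to\mathbb R$ and $U\colon[-1,1]\to(0,\infty)$ *$K$-admissible* if, for all $a,b$,
$$
|\phi(a)-\phi(b)|\le U(a)+U(b)+|a-b|\sqrt{K\Lambda(U(a),U(b))}. \tag{4}
$$

**Theorem 4 (Contraction with the logarithmic mean).** *There is a constant $C_2$ such that, for all $x_1,\dots,x_m\in\mathcal B$, all $K$-admissible pairs $(\phi_i,U_i)$, and independent uniform signs $\sigma_i$,*
$$
\mathbb E_\sigma\sup_{w\in\mathcal B}\sum_{i=1}^m\Big[\sigma_i\phi_i(\langle w,x_i\rangle)-C_2U_i(\langle w,x_i\rangle)\Big]\le C_2K.
$$

The proof, in Appendix B, applies Theorem 3 to the maximizing $w$ and chains along the filtration. With constant weights, the theorem gives the usual Rademacher bound for Lipschitz losses, up to a constant. Symmetrization and a transportation argument, also in Appendix B, turn it into a high-probability statement.

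**Lemma 5.** *Let $\delta\in(0,\frac13]$, $\ell=\log\frac1\delta$ and $\epsilon>0$. Let $\phi(z,t)$ and $U(z,t)\ge1$ be such that $(\phi(z,\cdot)/\epsilon,\,U(z,\cdot))$ is $m$-admissible for every $z$, and*
$$
|\phi|\le\epsilon\big(U+\sqrt{mU/\ell}\big). \tag{5}
$$
*Then, with probability at least $1-\delta$, all $w\in\mathcal B$ with $R_U(w)<\infty$ satisfy*
$$
|R_\phi(w)-\widehat R_\phi(w)|\le C_3\,\epsilon\,\big(R_U(w)+\widehat R_U(w)\big).
$$

Now fix a loss $\phi\colon[-1,1]\to\mathbb R$, a normalizer $V\colon[-1,1]\to[0,\infty)$, a level $r>0$ and $\delta\in(0,\frac13]$. For $a\ne b$, ordered so that $V(a)\ge V(b)$, put $p=r/(r+V(a))$ and $q=r/(r+V(b))$. Define
$$
\Theta(a,b)=|\phi(a)-\phi(b)|\min\left\{p,\ \sqrt{\frac pm\left(\frac{\log(eq/p)}{(a-b)^2}+\log\frac1\delta\right)}\right\},
\qquad\Theta=\sup_{a,b}\Theta(a,b).
$$

**Theorem 6 (General upper bound).** *For every distribution, with probability at least $1-\delta$, all $w\in\mathcal B$ with $R_V(w)<\infty$ satisfy*
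$$
|R_\phi(w)-\widehat R_\phi(w)|\le C\,\Theta\left(1+\frac{R_V(w)+\widehat R_V(w)}r\right).
$$
*Moreover, for every sample,*
$$
\mathbb E_\sigma\sup_{w\colon\widehat R_V(w)\le r}\frac1m\sum_{i=1}^m\sigma_i\phi(\langle w,x_i\rangle)\le C\,\Theta. \tag{6}
$$

*Proof.* We may assume $0<\Theta<\infty$. Let $U=1+V/r$, so that $p=1/U(a)$ and $q=1/U(b)$. Drop $\log\frac1\delta$ from $\Theta(a,b)$ and use (3). This shows that $(\phi/\Theta,U)$ is $m$-admissible, and Theorem 4 gives (6).

Next choose $t_0$ with $U(t_0)\le2\inf U$, and subtract $\phi(t_0)$ from $\phi$. For the pair $\{t,t_0\}$, the larger value of $U$ is at most $2U(t)$. Keeping only $\log\frac1\delta$ in the formula for this pair gives (5) with $\epsilon=2\Theta$. Lemma 5 completes the proof. ∎

## 4. Relative deviation bounds – Lower bounds

The next result shows that each pair of margins forces a deviation of the size that the formula assigns to it.

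**Theorem 7 (General lower bound).** *Let $a,b,t_0\in[-\frac14,\frac14]$, with $a\neq b$ and $V(a)\ge V(b)\ge V(t_0)=0$. There is a finitely supported distribution such that, with probability greater than $\delta$, some $w\in\mathcal B$ satisfies*
$$
R_V(w)+\widehat R_V(w)\le r\qquad\text{and}\qquad|R_\phi(w)-\widehat R_\phi(w)|\ge c\,\Theta(a,b).
$$
*The margins of this $w$ lie in $\{a,b,t_0\}$. If $\phi(a)>\phi(b)=\phi(t_0)$, the conclusion holds without the absolute value.*

The proof is in Appendix C. A pool of mass of order $q$ starts at margin $b$. The predictor moves at most $1/(a-b)^2$ atoms of the pool, of total mass of order $p$, to margin $a$. Each atom is selected from about $q/p$ candidates, which produces the logarithm.

Let $\epsilon^*$ be the best distribution-free bound at level $r$. That is, $\epsilon^*$ is the infimum of those $\epsilon$ for which, under every distribution and with probability at least $1-\delta$, all $w$ with $R_V(w)+\widehat R_V(w)\le r$ satisfy $|R_\phi(w)-\widehat R_\phi(w)|\le\epsilon$.

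**Corollary 8.** *Suppose that $V$ vanishes at some point, and that $\phi$ and $V$ are constant on $[-1,-\frac14]$ and on $[\frac14,1]$. Then, for all $m\ge1$, $r>0$ and $\delta\in(0,\frac13]$,*
$$
c\,\Theta\le\epsilon^*\le C\,\Theta.
$$

*Proof.* Clipping $a$ and $b$ to $[-\frac14,\frac14]$ preserves the values of $\phi$ and $V$ and does not increase $|a-b|$. The supremum defining $\Theta$ can thus be restricted to that interval. Apply Theorems 6 and 7. ∎

If the functions are not constant on these intervals, apply Theorem 7 to $\phi(4t)$ and $V(4t)$. A deviation of order $\Theta$ is then attained by predictors of norm at most $4$ whose margins stay in $[-1,1]$.

The corollary also shows that the logarithmic mean is the right mean in Theorem 4. Fix $r$ and $\delta=\frac13$. By (3), the smallest $\kappa$ such that $\epsilon^*\le\kappa\sqrt{r/m}$ for all $m$ is, up to constants,
$$
\sup_{a\ne b}\frac{|\phi(a)-\phi(b)|}{|a-b|\sqrt{\Lambda(r+V(a),\,r+V(b))}}.
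$$

## 5. Bounds for unbounded loss functions

Consider a loss $\phi(z,t)\ge0$ such that $\sqrt{\phi(z,\cdot)}$ is $L$-Lipschitz for every $z$. This includes the squared loss $(Lt-y)^2$ with unbounded labels. More generally, it includes every non-negative loss on $\mathbb R$ with a $2L^2$-Lipschitz derivative, convex or not.

**Theorem 9.** *Let $\alpha\in(1,2]$, $s>0$ and $\delta\in(0,\frac13]$. With probability at least $1-\delta$, all $w\in\mathcal B$ with $R_{\phi^\alpha}(w)\le s^\alpha$ satisfy*
$$
R_\phi(w)-\widehat R_\phi(w)\le C\left[L\sqrt{\frac s{(\alpha-1)m}}+s\left(\frac{\log(1/\delta)}m\right)^{1-1/\alpha}\right].
$$
*For the squared loss, each term is necessary up to a universal constant. The first is necessary when $16se^{1/(\alpha(\alpha-1))}\le L^2$ and $m$ is large enough. The second is necessary when $m\ge\log\frac1\delta$.*

The proof is in Appendix D. The second term is the deviation of a single predictor, so the entire cost of uniformity over $\mathcal B$ is the first term. In the corresponding bound of CMS, the slow rate is multiplied by the square root of a log-covering number at scale $\rho$ and by a further logarithmic factor, and $\rho$ is then added.

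## 6. Applications

**Bounded smooth losses.** Taking $V=\phi$ gives a bound that holds at all levels at once.

**Corollary 10.** *Let $\phi\colon[-1,1]\to[0,M]$ have an $L$-Lipschitz square root, and let $\delta\in(0,\frac13]$. With probability at least $1-\delta$, for all $w\in\mathcal B$ with $s=R_\phi(w)+\widehat R_\phi(w)>0$,*
$$
|R_\phi(w)-\widehat R_\phi(w)|\le C\sqrt{\frac sm\left(L^2\log\frac{2eM}s+M\log\frac1\delta\right)}.
$$
*In particular, $R_\phi(w)\le\widehat R_\phi(w)+C\big(\sqrt{\widehat R_\phi(w)\beta_m}+\beta_m\big)$, where*
$$
\beta_m=\frac{L^2\log(e+Mm/L^2)+M\log(1/\delta)}m.
$$

*Proof.* If $\phi(a)\ge\phi(b)$, then $\phi(a)-\phi(b)\le2L|a-b|\sqrt{\phi(a)}$ and $p\,\phi(a)\le r$. Hence
$$
p\,(\phi(a)-\phi(b))^2\le r\min\{4L^2(a-b)^2,M\},\qquad q/p\le1+M/r. \tag{7}
$$
For each $j\ge0$, apply Theorem 6 with $r_j=2^{1-j}M$ and $\delta_j=2^{-j-1}\delta$. By (7) and $|a-b|\le2$,
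$$
\Theta^2\le\frac{r_j}m\Big(CL^2(j+1)+M\log\frac1\delta\Big).
$$
Take a union bound and choose $j$ with $r_{j+1}<s\le r_j$. This proves the first claim.

The second claim is immediate if $s\le L^2/m$. Otherwise the first claim gives $|R_\phi-\widehat R_\phi|\le C\sqrt{s\beta_m}$, and we solve this quadratic inequality. ∎

**The choice of surrogate.** Let $\rho\le\frac14$, $r\le1$, $\delta=\frac13$ and $\beta=1/(\rho^2m)$. CMS allow any $\phi$ with $1_{t<0}\le\phi(t)\le1_{t<\rho}$, and they list the step, ramp and cosine losses. Corollary 8 separates these choices.

| Loss $\phi$ on $[0,\rho]$ | Normalizer $V$ | Order of $\epsilon^*$ |
|---|---|---|
| step, $1_{t<\rho/2}$ | $\phi$ | $r$ |
| ramp, $1-t/\rho$ | $\phi$ | $\min\{r,\sqrt\beta\}$ |
| cosine, $\cos^2(\pi t/2\rho)$ | $\phi$ | $\min\{r,\sqrt{\beta r\log(e+1/r)}\}$ |
| ramp, $1-t/\rho$ | $1_{t<\rho}$ | $\min\{r,\sqrt{\beta r\log(e+1/r)}\}$ |

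For the upper bounds, note first that $|\phi(a)-\phi(b)|\le V(a)$ in every row, so $\Theta\le r$. The confidence term only affects constants, because $|a-b|\le2$. The second row then follows from $|\phi(a)-\phi(b)|\le|a-b|/\rho$ and $p\log(e/p)\le1$. The third follows from (7) with $L=\pi/(2\rho)$. In the fourth, $p=r/(1+r)$ whenever $\phi(a)\ne\phi(b)$.

For the lower bounds, take $a\uparrow b=\rho/2$ in the first row, $(a,b)=(\rho-\rho r,\rho)$ in the second, and $(a,b)=(0,\rho)$ in the last two.

For any surrogate normalized by itself, the pair $(-\rho,\rho)$ gives at least the order of the third row. The cosine loss is therefore optimal among all these surrogates, at every level $r$. The ramp loss attains the same rate once it is normalized by the margin loss.

**Peeling-based Rademacher complexity.** Let $\mathcal G$ be the class of functions $z\mapsto\phi(\langle w,x\rangle)$, and let $\mathcal G_k$ consist of those $g\in\mathcal G$ with $2^k\le1+\sum_ig(z_i)<2^{k+1}$. With $\widehat{\mathfrak R}$ the empirical Rademacher complexity, CMS define
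$$
\mathfrak r_m(\mathcal G)=\sup_{0\le k\le\log_2m}\log\mathbb E\exp\big(m^2\,\widehat{\mathfrak R}(\mathcal G_k)^2/2^{k+5}\big).
$$
By (6) with $V=\phi$, we have $\mathfrak r_m(\mathcal G)\le C\sup_{r>0}m\Theta^2/r$. For the cosine loss, (7) and $\Theta\le r$ then give
$$
\mathfrak r_m(\mathcal G)\le C\sup_{r>0}\min\Big\{mr,\ \frac{\log(e+1/r)}{\rho^2}\Big\}\le\frac{C\log(e+\rho^2m)}{\rho^2}.
$$
For $\rho\ge m^{-1/2}$, the estimate of CMS for this class is $O(\rho^{-2}\log^3m)$. In that range, the third row of the table at $r=\beta\log(e/\beta)$ shows that relative deviations of order $\sqrt{\beta\log(e/\beta)}$ do occur. Thus no other complexity measure can remove the remaining logarithm.

## 7. Conclusion

For linear and kernel predictors, the best relative deviation bound for a loss is determined by its worst pair of margin values. This identifies which logarithms in the known bounds are needed and which surrogate is optimal. Our proof of Theorem 3 uses the Euclidean structure. We do not know whether the same formula holds for ensembles or neural networks, and we have not tried to optimize the constants.

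## Appendix A. Localization

**Proof of Lemma 1.** Let $\mu$ be the law of $W$. For a probability measure $\nu$ on its support, let $\bar\nu$ be its mean and $H(\nu)$ its entropy, and put
$$
F(\nu)=H(\nu)+\tfrac12\|\bar\nu\|^2.
$$
Choose a finite decomposition $\mu=\sum_jp_j\nu_j$, with $p_j>0$, that maximizes $\sum_jp_jF(\nu_j)$. A maximizer exists because the convex hull of the graph of $F$ is compact. Let $J$ be the index of the component. Comparison with the trivial decomposition gives
$$
I(W;J)=H(\mu)-\sum_jp_jH(\nu_j)\le\tfrac12\Big(\sum_jp_j\|\bar\nu_j\|^2-\|\bar\mu\|^2\Big),
$$
which is the stated inequality.

Fix a component $\nu=\nu_j$ and a probability measure $\nu'\ll\nu$. For small $\eta>0$, we can write $\nu=\eta\nu'+(1-\eta)\nu_\eta$ with $\nu_\eta$ a probability measure. By maximality,
$$
F(\nu)\ge\eta F(\nu')+(1-\eta)F(\nu_\eta).
$$
The function $F$ is differentiable at $\nu$ among the measures on the support of $\nu$. Dividing by $\eta$ and letting $\eta\to0$ gives $F(\nu')\le F(\nu)+F'(\nu)(\nu'-\nu)$, that is,
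$$
\tfrac12\|\bar\nu'-\bar\nu\|^2\le\mathrm{KL}(\nu'\|\nu).
$$
By the variational formula for relative entropy,
$$
\log\mathbb E_\nu e^{\langle u,W-\bar\nu\rangle}=\sup_{\nu'\ll\nu}\big[\langle u,\bar\nu'-\bar\nu\rangle-\mathrm{KL}(\nu'\|\nu)\big]\le\tfrac12\|u\|^2.\qquad∎
$$

**Proof of Lemma 2.** Fix an integer $n\ge1$. For a unit vector $v$, the variable $y=\langle v,Y\rangle$ satisfies $\mathbb Ey^{2k}\le2(2k)^k$ for all integers $k\ge1$. Hölder's inequality gives
$$
\mathbb Ey^{2n}\le(\mathbb Ey^2)^{3/4}(\mathbb Ey^{8n-6})^{1/4}\le\langle v,Xv\rangle^{3/4}(16n)^n.
$$
For $j\ge0$, let $x_j$ be the projection of $x$ on the eigenspaces of $X$ with eigenvalues in $(2^{-8n(j+1)},2^{-8nj}]$. The component of $x$ in the kernel of $X$ contributes nothing. By the triangle inequality in $L^{2n}$ and the Cauchy–Schwarz inequality,
$$
\|\langle x,Y\rangle\|_{2n}^2\le16n\Big(\sum_j2^{-3j}\|x_j\|\Big)^2\le32n\sum_j2^{-4j}\|x_j\|^2.
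$$
Since $\sum_j\|x_j\|^2\le1$, Jensen's inequality yields
$$
\mathbb E\langle x,Y\rangle^{2n}\le(32n)^n\sum_j2^{-4nj}\|x_j\|^2\le(512n)^n\langle x,X^{1/2}x\rangle.
$$
Expand $\chi$ as a power series and use $n!\ge(n/e)^n$. The claim follows with $C_0=1024e$. ∎

**Proof of Theorem 3.** *Construction.* Along with $\mathcal F_k$, we construct invertible $\mathcal F_k$-measurable matrices $A_k$ such that
$$
Y_k=2^{k/2}A_k(W-\mathbb E_kW)
$$
is subgaussian conditionally on $\mathcal F_k$. Let $X_k\preceq\mathrm{Id}$ be its conditional covariance. For $k=0$, we take $A_0=\mathrm{Id}$, and Hoeffding's lemma applies.

Given $\mathcal F_k$, put
$$
A_{k+1}=\big(\mathrm{Id}+\tfrac1{15}X_k^{1/2}\big)^{1/2}A_k.
$$
Conditionally on $\mathcal F_k$, the vector $2^{(k+1)/2}A_{k+1}W$ has covariance
$$
X_k'=2X_k\big(\mathrm{Id}+\tfrac1{15}X_k^{1/2}\big)\preceq4\,\mathrm{Id}.
$$
Apply Lemma 1 to this vector on each atom of $\mathcal F_k$, and adjoin the resulting variable to obtain $\mathcal F_{k+1}$. Then $Y_{k+1}$ is conditionally subgaussian. The matrix $\Gamma_k=X_k'-\mathbb E_kX_{k+1}$ is positive semidefinite by the law of total covariance. Since $A_{k+1}$ is invertible and $\mathcal F_k$-measurable,
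$$
\iota_k:=I(W;\mathcal F_{k+1}\mid\mathcal F_k)\le\tfrac12\mathbb E\operatorname{tr}\Gamma_k.
$$

*Proof of (1).* Let $g(u)=u-u^{3/2}/6$. This function is concave, and $g'\ge\frac12$ on $[0,4]$. Since $\frac1{15}\le\frac{\sqrt2-1}6$,
$$
g\big(2u(1+\tfrac1{15}\sqrt u)\big)\le2u+\tfrac2{15}u^{3/2}-\tfrac{2\sqrt2}6u^{3/2}\le2g(u).
$$
Hence $\operatorname{tr}g(X_k')\le2\operatorname{tr}g(X_k)$.

For positive semidefinite $X$ and $X'$, concavity gives
$$
\operatorname{tr}g(X)\le\operatorname{tr}g(X')+\operatorname{tr}\big(g'(X')(X-X')\big).
$$
This is Klein's inequality, and it follows by expanding in eigenbases of the two matrices. Therefore
$$
\mathbb E_k\operatorname{tr}g(X_{k+1})\le\operatorname{tr}g(X_k')-\operatorname{tr}\big(g'(X_k')\Gamma_k\big)\le2\operatorname{tr}g(X_k)-\tfrac12\operatorname{tr}\Gamma_k.
$$
With $\Psi_k=2^{-k}\mathbb E\operatorname{tr}g(X_k)\ge0$, we obtain $2^{-k-1}\iota_k\le\Psi_k-\Psi_{k+1}$. Also $\Psi_0\le\operatorname{tr}\operatorname{Cov}W\le1$. By the chain rule,
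$$
\sum_k2^{-k}I(W;\mathcal F_k)=\sum_k2^{-k}\sum_{j<k}\iota_j=\sum_j2^{-j}\iota_j\le2.
$$

*Proof of (2).* Put $v_k=(A_k^\top)^{-1}x$. Then
$$
\langle v_k,Y_k\rangle=2^{k/2}\langle x,W-\mathbb E_kW\rangle,\qquad v_{k+1}=\big(\mathrm{Id}+\tfrac1{15}X_k^{1/2}\big)^{-1/2}v_k.
$$
Since $X_k\preceq\mathrm{Id}$,
$$
\|v_k\|^2-\|v_{k+1}\|^2\ge\tfrac1{16}\langle v_k,X_k^{1/2}v_k\rangle.
$$
Thus $\|v_k\|\le1$ and $\sum_k\langle v_k,X_k^{1/2}v_k\rangle\le16$. Apply Lemma 2 conditionally on each $\mathcal F_k$, and use $\chi(u/16)\le\chi(u)/16$. This proves (2) with $C_1=16C_0$. ∎

## Appendix B. Relative deviation bounds – Upper bounds

The logarithmic mean enters through the inequality
$$
y\,\Lambda(u,v)\le(v-u)+u\,\chi(y)\qquad(0<u\le v,\ y\ge0). \tag{8}
$$
For $u=v$, this is $y\le\chi(y)$. Otherwise write $v=ue^j$, so that the left side is $u\,y\,\chi(j)/j$. If $y\le j$, this is at most $u\chi(j)=v-u$. If $y>j$, it is at most $u\chi(y)$, because $\chi(j)/j$ is increasing.

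**Proof of Theorem 4.** Dividing $\phi_i$ and $U_i$ by $K$, we may assume $K=1$. We may also restrict $w$ to the span of the $x_i$. It suffices to prove, for every function $W=W(\sigma)$ with values in the unit ball of that span, that
$$
\mathbb E\sum_i\sigma_i\phi_i(\langle W,x_i\rangle)\le4+C\,\mathbb E\sum_iU_i(\langle W,x_i\rangle). \tag{9}
$$
Take the filtration of Theorem 3, generated conditionally independently of $\sigma$ given $W$. Then $I(\sigma;\mathcal F_k)\le I(W;\mathcal F_k)$. In the first three steps we fix $i$, omit it from the notation, and write $t=\langle W,x_i\rangle$.

*Step 1: approximating points.* Put
$$
t_k=\mathbb E_kt,\qquad\gamma_k=\mathbb E_k\,\chi\big(2^k(t-t_k)^2/C_1\big).
$$
By (2), $\sum_k\gamma_k\le1$ almost surely. By Markov's inequality, on each atom of $\mathcal F_k$ the conditional support of $t$ contains a point $\theta_k$ with
$$
\sqrt{U(\theta_k)}\le3\,\mathbb E_k\sqrt{U(t)},\qquad\chi\big(2^k(\theta_k-t_k)^2/C_1\big)\le3\gamma_k.
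$$
Define
$$
B_k=9\max_{j\le k}\big(\mathbb E_j\sqrt{U(t)}\big)^2,\qquad B=\sup_kB_k.
$$
The sequence $B_k$ is adapted and non-decreasing, and $U(\theta_k)\le B_k$. Doob's inequality gives $\mathbb EB\le36\,\mathbb EU(t)$.

*Step 2: weighted increments.* Let $y_k=2^k(\theta_{k+1}-\theta_k)^2$. Pass from $\theta_{k+1}$ to $\theta_k$ through $t_{k+1}$ and $t_k$, and bound the sum of the three distances by three times the largest. This gives
$$
\chi\big(y_k/(9C_1)\big)\le3\gamma_{k+1}+\chi\big(2^k(t_{k+1}-t_k)^2/C_1\big)+3\gamma_k.
$$
By Jensen's inequality, the middle term has conditional expectation at most $\gamma_k$ given $\mathcal F_k$. Therefore
$$
\mathbb E\sum_kB_k\,\chi\big(y_k/(9C_1)\big)\le\mathbb E\sum_kB_k(3\gamma_{k+1}+4\gamma_k)\le7\,\mathbb EB.
$$
Apply (8) with $u=B_k$, $v=B_{k+1}$ and $y=y_k/(9C_1)$. The differences $B_{k+1}-B_k$ telescope, so
$$
\mathbb E\sum_ky_k\Lambda(B_k,B_{k+1})\le72C_1\,\mathbb EB. \tag{10}
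$$

*Step 3: decomposition of the loss.* By (4), we can write $\phi(\theta_{k+1})-\phi(\theta_k)=d_k'+d_k''$, where both terms are $\mathcal F_{k+1}$-measurable and
$$
|d_k'|\le2B_{k+1},\qquad2^k(d_k'')^2\le y_k\Lambda(B_k,B_{k+1}).
$$
Let $\tau=\min\{k\colon2^kB_k>1\}$. This is a bounded stopping time, since $B_0>0$ is deterministic. Define the $\mathcal F_{k+1}$-measurable variables $d_k$ and the remainder $\xi$ by
$$
d_k=1_{k+1<\tau}\,d_k'+1_{k<\tau}\,d_k'',\qquad\phi(t)=\phi(\theta_0)+\sum_kd_k+\xi.
$$
If $\tau\ge1$, then $\sum_{j<\tau}2^jB_j^2\le2^\tau B_{\tau-1}^2\le2B$. Together with (10), this gives
$$
\mathbb E\sum_k2^kd_k^2\le C\,\mathbb EU(t). \tag{11}
$$

The remainder is $\xi=1_{\tau\ge1}\,d'_{\tau-1}+\phi(t)-\phi(\theta_\tau)$. By (4),
$$
|\xi|\le3B+U(t)+|t-\theta_\tau|\sqrt{U(t)+B}\le4B+2U(t)+(t-\theta_\tau)^2.
$$
On the event $\{\tau=k\}\in\mathcal F_k$, the inequality $u\le\chi(u)$ gives
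$$
\mathbb E_k(t-\theta_k)^2=\mathbb E_k(t-t_k)^2+(t_k-\theta_k)^2\le4C_12^{-k}\le4C_1B_k.
$$
Consequently,
$$
\mathbb E|\xi|\le C\,\mathbb EU(t). \tag{12}
$$

*Step 4: chaining.* Restore the index $i$. Conditionally on $\mathcal F_{k+1}$, the numbers $d_{k,i}$ are fixed. The variational formula for relative entropy and the bound $\log\cosh u\le u^2/2$ give
$$
\mathbb E\sum_i\sigma_id_{k,i}\le2^{-k}I(\sigma;\mathcal F_{k+1})+2^{k-1}\,\mathbb E\sum_id_{k,i}^2.
$$
Sum over $k$. By (1), the information terms total at most $4$. The quadratic terms are bounded by (11) and the remainders by (12). Each $\phi_i(\theta_{0,i})$ is deterministic and contributes zero. This proves (9). ∎

**Proof of Lemma 5.** We may assume $\epsilon=1$. Fix a sample $S$, write $\phi_i(w)$ and $U_i(w)$ for the values on its $i$th example, and let
$$
F_S(\sigma)=\sup_{w\in\mathcal B}\frac1m\sum_i\big[\sigma_i\phi_i(w)-(C_2+3)U_i(w)\big].
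$$
This is finite by (5). We bound its exponential moment by the transportation method of Marton (1996).

Let $\sigma$ have an arbitrary law $\nu$, with relative entropy $D$ with respect to the uniform law. Put $\mu_i=\mathbb E[\sigma_i\mid\sigma_1,\dots,\sigma_{i-1}]$. By Pinsker's inequality and the chain rule, $\mathbb E\sum_i\mu_i^2\le2D$.

Given $\sigma$, obtain $\sigma'$ by flipping coordinates independently. Coordinate $i$ is flipped with probability $\pi_i=|\mu_i|/(1+|\mu_i|)$ if $\sigma_i\mu_i>0$, and with probability $\pi_i=0$ otherwise. Given the preceding coordinates of both vectors, $\sigma_i'$ is uniform. Thus $\sigma'$ is uniform on the cube.

For any function $W=W(\sigma)$, condition (5) gives
$$
\mathbb E\frac1m\sum_i(\sigma_i-\sigma_i')\phi_i(W)
\le\mathbb E\frac2m\sum_i\pi_i\Big(U_i(W)+\sqrt{mU_i(W)/\ell}\Big)
\le\mathbb E\frac3m\sum_iU_i(W)+\frac{2D}\ell.
$$
Theorem 4, applied to $\sigma'$ with $K=m$, now shows that $\mathbb E_\nu F_S\le C_2+2D/\ell$. Since $\nu$ is arbitrary, the variational formula yields, for uniform signs,
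$$
\mathbb E_\sigma e^{\ell F_S(\sigma)/2}\le e^{C_2\ell/2}.
$$

Let $Z=\sup\big[R_\phi-\widehat R_\phi-(C_2+3)(R_U+\widehat R_U)\big]$, where the supremum is over the predictors with $R_U<\infty$. Introduce an independent sample $S'$ by Jensen's inequality. Exchange its points with those of $S$ according to uniform signs, which leaves the sum of the $U$ terms unchanged. By the Cauchy–Schwarz inequality,
$$
\mathbb Ee^{\ell Z/4}\le\mathbb Ee^{\ell(F_{S'}(\sigma)+F_S(-\sigma))/4}\le e^{C_2\ell/2}.
$$
Hence $\mathbb P(Z>2C_2+8)\le e^{-2\ell}\le\delta/2$. The same argument applies to $-\phi$. Since $R_U+\widehat R_U\ge2$, the lemma holds with $C_3=2C_2+7$. ∎

## Appendix C. Relative deviation bounds – Lower bounds

We use two published facts.

- If $N$ is binomial with mean $\lambda$ and success probability at most $\frac12$, and if $0<\eta\le\frac12$ and $\eta^2\lambda\ge3$, then $\mathbb P(N\le(1-\eta)\lambda)\ge e^{-9\eta^2\lambda}$ (Klein and Young, 2015).
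- Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb P(N_j>u\text{ for all }j\in T)\le\prod_{j\in T}\mathbb P(N_j>u)$.

**Proof of Theorem 7.** *The distribution.* Let $\gamma=e^{-27}/40$. The construction has three parameters: a real number $\kappa\ge3$, an integer $n$ with $1\le n\le1/(4(a-b)^2)$, and an integer $M\ge1$. Put
$$
G=\max\Big\{1,\ \min\Big\{n,\Big\lfloor\frac{\gamma pm}{4\kappa}\Big\rfloor\Big\}\Big\},\qquad\lambda=\frac{\gamma pm}G.
$$
Let $e_0,e_1,\dots$ be orthonormal. The *pool* consists of $G$ groups of $M$ points
$$
x^{(j)}=\sqrt2\,b\,e_0+e_j/\sqrt2,\qquad1\le j\le GM,
$$
each of probability $\lambda/m$. The remaining probability goes to $\sqrt2\,t_0e_0$. In both choices of parameters below, the pool has mass $M\gamma p\le q/20$.

For a set $A$ of at most $G$ pool points, let
$$
w_A=e_0/\sqrt2+\sqrt2\,(a-b)\sum_{j\in A}e_j.
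$$
All these vectors lie in $\mathcal B$. The margin of $w_A$ is $a$ on $A$, $b$ on the rest of the pool, and $t_0$ outside the pool. Let $\widehat{\mathcal D}$ be the empirical distribution. Then
$$
(R_\phi-\widehat R_\phi)(w_A)-(R_\phi-\widehat R_\phi)(w_\emptyset)=\big(\phi(a)-\phi(b)\big)\big(\mathcal D(A)-\widehat{\mathcal D}(A)\big). \tag{13}
$$
One of the two predictors therefore has a deviation of at least half the right side in absolute value. If $\phi(b)=\phi(t_0)$, the deviation of $w_\emptyset$ is zero, which gives the one-sided statement.

Suppose that $\widehat{\mathcal D}(A)\le\mathcal D(A)$ and that the pool has empirical mass at most $q/2$. Since $pV(a)\le r$ and $qV(b)\le r$, both predictors satisfy
$$
R_V+\widehat R_V\le2\gamma r+r/20+r/2\le r. \tag{14}
$$

*Deficient points.* Let $\Delta=\sqrt{\kappa\lambda}$ if $\gamma pm\ge4\kappa$, and $\Delta=\lambda$ otherwise. Call a pool point *deficient* if it occurs at most $\lambda-\Delta$ times in the sample.

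Each pool point is deficient with probability at least $e^{-9\kappa}$. In the first case, $\lambda\ge4\kappa$ and the bound of Klein and Young applies with $\eta=\sqrt{\kappa/\lambda}$. In the second case, $\lambda<4\kappa$ and the point is absent with probability $(1-\lambda/m)^m\ge e^{-2\lambda}$.

In the first case, $G\ge\min\{n,\gamma pm/(8\kappa)\}$ and $G\Delta=\sqrt{G\kappa\gamma pm}$. In the second case, $G\Delta=\gamma pm$. In both,
$$
G\Delta/m\ge c\min\big\{p,\sqrt{pn\kappa/m}\big\}. \tag{15}
$$
It suffices to attain the larger of the two terms under the square root in $\Theta(a,b)$.

*The complexity term.* Take
$$
n=\Big\lfloor\frac1{4(a-b)^2}\Big\rfloor,\qquad\kappa=3+\tfrac19\log\frac qp,\qquad M=\lceil e^{9\kappa}\rceil\le2e^{27}\frac qp.
$$
Since $|a-b|\le\frac12$, we have $n\ge1$ and $n\kappa\ge\log(eq/p)/(72(a-b)^2)$.

By negative association, each group contains a deficient point with probability at least $1-1/e>5/8$. Hence, with probability at least $1/2$, at least a quarter of the groups contain one. Let $A$ contain one deficient point from each such group. Then $\mathcal D(A)-\widehat{\mathcal D}(A)\ge G\Delta/(4m)$.

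By Markov's inequality, the pool has empirical mass at most $q/2$ with probability at least $9/10$. Both events hold with probability at least $2/5>\delta$, and (13)–(15) give the claim.

*The confidence term.* If $\log\frac1\delta\le30$, this term is at most eight times the complexity term, and the previous case suffices. Otherwise take $n=M=1$ and $\kappa=\frac1{10}\log\frac1\delta$. The pool is a single point, which is deficient with probability at least $\delta^{9/10}>\delta$. On that event its empirical mass is at most $\gamma p$. Taking $A$ to be this point, (13)–(15) give the claim. ∎

## Appendix D. Unbounded losses

**Proof of Theorem 9.** *Upper bound.* Let $\ell=\log\frac1\delta$, and define $\epsilon$ and $M$ by
$$
\epsilon=2L\sqrt{\frac{\alpha s}{(\alpha-1)m}}+s\Big(\frac\ell m\Big)^{1-1/\alpha},\qquad M^{\alpha-1}=\frac{s^\alpha}{\alpha C_3\epsilon}.
$$
Put $\bar\phi=\min\{\phi,M\}$ and $U=1+(\bar\phi/s)^\alpha$. We check the hypotheses of Lemma 5 for $(\bar\phi,U)$.

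For $u\ge1$, we have $\log(eu)\le\frac\alpha{\alpha-1}u^{1-1/\alpha}$. By (3), for all $a$ and $b$,
$$
\bar\phi(a)\le s\,U(a)^{1/\alpha}\le\frac{\alpha s}{\alpha-1}\Lambda(U(a),1)\le\frac{\alpha s}{\alpha-1}\Lambda(U(a),U(b)).
$$
The function $\sqrt{\bar\phi}$ is $L$-Lipschitz. So if $\bar\phi(a)\ge\bar\phi(b)$, then $\bar\phi(a)-\bar\phi(b)\le2L|a-b|\sqrt{\bar\phi(a)}$. This proves admissibility.

For (5), take the geometric mean of $U$ and $\sqrt{mU/\ell}$ with weights $2/\alpha-1$ and $2-2/\alpha$:
$$
U^{1/\alpha}(m/\ell)^{1-1/\alpha}\le U+\sqrt{mU/\ell}.
$$

The map $u\mapsto u-C_3\epsilon(u/s)^\alpha$ vanishes at zero and has derivative in $[0,1]$ on $[0,M]$. The same hypotheses therefore hold with $\bar\phi$ replaced by $\bar\phi-C_3\epsilon(U-1)$. Apply Lemma 5 to this function. The terms in $\widehat R_U$ cancel, which leaves
$$
R_{\bar\phi}(w)-\widehat R_{\bar\phi}(w)\le2C_3\epsilon R_U(w)\le4C_3\epsilon
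$$
whenever $R_{\phi^\alpha}(w)\le s^\alpha$. Finally, $\widehat R_{\bar\phi}\le\widehat R_\phi$ and $R_\phi-R_{\bar\phi}\le s^\alpha/M^{\alpha-1}\le2C_3\epsilon$.

*Lower bounds.* Consider the loss $(Lt-y)^2$. For the first term, set $y=0$. Apply the one-sided part of Theorem 7 with $V=\phi^\alpha$, $r=s^\alpha$, $b=t_0=0$, and $a>0$ defined by $(\phi(a)/s)^\alpha=e^{1/(\alpha-1)}$. The assumption on $s$ ensures $a\le\frac14$.

We have $p\,\phi(a)\ge s/(2e)$ and $\log(eq/p)\ge1/(\alpha-1)$. For $m$ large enough, the minimum in $\Theta(a,0)$ is attained by the square root, and
$$
\Theta(a,0)\ge L\sqrt{\frac{p\,\phi(a)\log(eq/p)}m}\ge L\sqrt{\frac s{2e(\alpha-1)m}}.
$$

For the second term, take $w=0$. Let $y^2=s(m/\ell)^{1/\alpha}$ with probability $\ell/(2m)$, and let $y=0$ otherwise. The moment condition holds. With probability $(1-\ell/(2m))^m>e^{-\ell}=\delta$, all sampled labels vanish, and the deviation is then $\frac s2(\ell/m)^{1-1/\alpha}$. ∎
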